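# Least Squares without Nets: A Short Proof of the Uniform Error Bound under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Maran and Szepesvári [2025], which bounds the uniform error of misspecified least squares in terms of the Lebesgue constant. The original argument controls a random score vector twice: along the feature vector of each input, and then in Euclidean norm through a net of the sphere. We show that the second estimate is a deterministic consequence of the first, obtained by squaring and integrating. The resulting proof takes about a page and uses only Bernstein's inequality and the sub-Gaussian tail bound. It keeps the original sample size condition, confidence level and constants, and it makes the lower-order term explicit. The same bound implies the revised theorem of Maran and Szepesvári [2026].

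## 1 Introduction

Bandit and reinforcement learning algorithms often choose actions by maximizing a fitted linear model, so they need the fit to be accurate at every input. When the target is not linear in the features, the uniform error of least squares can far exceed that of the best linear approximation [Du et al., 2020, Lattimore et al., 2020]. The main result of Maran and Szepesvári [2025, Theorem 4] is a finite-sample bound in which this amplification is measured by the *Lebesgue constant* of the population projection.

The delicate part of that result concerns the *score* $b$, the empirical correlation between the orthonormalized features $\psi$ and the projection residual. The original proof first bounds $\psi(x)^\top b$ at each input $x$. To account for the randomness of the Gram matrix, it also needs a bound on $\|b\|_2$. For this it builds a $1/n$-net of the sphere, applies Bernstein's inequality on the net, takes a union bound and tracks the discretization error.

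Our contribution is to remove this second probabilistic argument. The pointwise bound naturally has the form $|\psi(x)^\top b|\le a\|\psi(x)\|_2$. If we keep the factor $\|\psi(x)\|_2$ instead of replacing it by its maximum, orthonormality gives

$$\|b\|_2^2=\int(\psi^\top b)^2\,d\mu\le a^2\int\|\psi\|_2^2\,d\mu=a^2d .$$

This has the same leading order as the estimate obtained from the net, and it costs no additional failure probability.

## 2 Problem Formulation

Let $\mathcal X$ be a finite set and $f:\mathcal X\to\mathbb R$ an unknown function. We observe inputs $x_t$ and responses $y_t=f(x_t)+\eta_t$ for $t=1,\dots,n$.

**Assumption 1** (Sub-Gaussian noise). *Conditionally on the inputs, the $\eta_t$ are independent and satisfy $\mathbb E[e^{\lambda\eta_t}\mid x_1,\dots,x_n]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.*

**Assumption 2** (Random design). *The inputs are independent with common law $\mu$.*

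Assumption 1 covers the noise models of both versions of the source paper.

Let $\mathcal F$ be the span of $d$ features that are linearly independent in $L^2(\mu)$, so that $d\le|\mathcal X|$. The ordinary least squares (OLS) fit and the misspecification error are

$$\hat f\in\operatorname*{arg\,min}_{g\in\mathcal F}\sum_{t=1}^n(y_t-g(x_t))^2,\qquad \mathcal E_\infty(f)=\inf_{g\in\mathcal F}\|f-g\|_\infty .$$

Here $\|\cdot\|_\infty$ is the maximum over all of $\mathcal X$. From now on, $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

Let $\psi:\mathcal X\to\mathbb R^d$ list an $L^2(\mu)$-orthonormal basis of $\mathcal F$. Since $\int\psi\psi^\top d\mu=I$,

$$\int(\psi^\top w)^2\,d\mu=\|w\|^2\quad\text{for all }w\in\mathbb R^d,\qquad\int\|\psi\|^2\,d\mu=d. \tag{1}$$

We set $\kappa=\max_x\|\psi(x)\|$, which the source paper denotes by $\overline\varphi_{d,2}$. By (1), $\kappa\ge1$.

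## 3 Characterizing the uniform error of OLS

The $L^2(\mu)$ projection onto $\mathcal F$ is $\Pi g=\psi^\top\int\psi g\,d\mu$. We write

$$r=f-\Pi f,\qquad B=\|r\|_\infty .$$

**Definition 1** (Lebesgue constant). $\Lambda=\max\{\|\Pi g\|_\infty:\|g\|_\infty\le1\}$.

The following classical fact bounds the error with infinite data [DeVore and Lorentz, 1993].

**Lemma 1** (Lebesgue's lemma). $B\le(1+\Lambda)\mathcal E_\infty(f)\le2\Lambda\mathcal E_\infty(f)$.

We can now state the finite-sample result. All proofs are in Appendix B.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $0<\delta\le1/3$ and $n\ge20\kappa^2\log(d/\delta)$, and put $L=\log(|\mathcal X|/\delta)$. With probability at least $1-3\delta$, the OLS fit is unique and, for every $x\in\mathcal X$,*

$$|\hat f(x)-\Pi f(x)|\le\|\psi(x)\|\left[(3\sigma+\sqrt2B)\sqrt{\frac Ln}+\frac{10\sqrt d\,\kappa BL}{n}\right]. \tag{2}$$

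*On the same event,*

$$\|\hat f-f\|_\infty\le(1+\Lambda)\mathcal E_\infty(f)+3\big(\sigma+\Lambda\mathcal E_\infty(f)\big)\kappa\sqrt{\frac Ln}+\frac{20\sqrt d\,\kappa^2\Lambda\mathcal E_\infty(f)\,L}{n}. \tag{3}$$

**Comparison with the original statement.** Inequality (3) is Theorem 4 of Maran and Szepesvári [2025]. Its last term is written there as $\mathrm{poly}(d,\kappa,\Lambda\mathcal E_\infty(f))/n$. That notation suppresses logarithms: their Lemma 6 gives the term as

$$\widetilde{\mathcal O}\Big(\Lambda\mathcal E_\infty(f)\big(\sqrt d\,\kappa^2n^{-1}+d\,\kappa^3n^{-3/2}\big)\Big).$$

We read the statement in the same way, and do not claim a remainder free of logarithms. Our bound displays the logarithm and does not need the $n^{-3/2}$ summand.

The original proof also uses $B\le\Lambda\mathcal E_\infty(f)$, which is stronger than what Lebesgue's lemma provides. Theorem 2 shows that the constant 3 survives with the correct bound on $B$.

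**Comparison with the revised statement.** Theorem 2 of Maran and Szepesvári [2026] sets $L'=\log(8d|\mathcal X|/\delta)$ and assumes $n\ge64\kappa^2L'$. With $B'=(1+\Lambda)\mathcal E_\infty(f)$, it bounds the error, with probability at least $1-\delta$, by

$$B'+C_0\left[(\sigma+B')\kappa\sqrt{L'/n}+B'\kappa^2\sqrt d\,L'/n\right]$$

for an unspecified universal constant $C_0$. Applying (2) with $\delta/3$ in place of $\delta$, together with Lemma 1, gives this bound with $C_0=10$. Our sample size condition is weaker and does not involve $|\mathcal X|$.

### 3.1 The averaging step

The effect of the residual on the OLS fit is $\psi^\top G^{-1}b$, where $G$ is the empirical Gram matrix and $b$ is the score. Since $G$ and $b$ come from the same sample, this is not a sum of independent terms, whereas $\psi^\top b$ is. The next lemma transfers a bound from the latter to the former. It is deterministic, so the dependence between $G$ and $b$ plays no role.

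**Lemma 3** (Averaging). *Let $b\in\mathbb R^d$ and $a\ge0$ satisfy $|\psi(x)^\top b|\le a\|\psi(x)\|$ for all $x\in\mathcal X$. Then, for every $d\times d$ matrix $M$ and every $x\in\mathcal X$,*

$$|\psi(x)^\top Mb|\le\big(1+\sqrt d\,\|M-I\|\big)\,a\,\|\psi(x)\| .$$

With $M=G^{-1}$, the factor in parentheses is $1+\mathcal O(n^{-1/2})$. This yields the leading term and the remainder together. One could also avoid the net by a coordinatewise or vector-valued Bernstein inequality, but that would still require a separate concentration event for $\|b\|$. Lemma 3 requires none.

## 4 Related works

**Misspecified regression.** The theorem is due to Maran and Szepesvári [2025], whose proof is the closest to ours. We keep their decomposition of the error, their conditional treatment of the noise and their pointwise use of Bernstein's inequality. What we change is the core of their Lemma 6, where Lemma 3 replaces the covering argument. Our comparison with the 2026 revision concerns its statement, as we have not examined its appendix. Both versions also prove an oracle inequality for a different estimator, which we do not treat here.

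**Series estimators.** Uniform rates for least squares were studied in econometrics by Newey [1997], Belloni et al. [2015] and Chen and Christensen [2015]. Belloni et al. already combine the Lebesgue constant with a linearization in which $G^{-1}$ is replaced by $I$, in asymptotic form.

**Finite-sample analysis of OLS.** Controlling $G$ by matrix concentration once $n\gtrsim\kappa^2\log d$ is standard [Cohen et al., 2013, Hsu et al., 2014]. Hsu et al. bound the Euclidean norm of the score by a separate vector inequality. Kuchibhotla et al. [2019] compare the OLS error with its linearization deterministically, in a Euclidean norm. Lemma 3 is a comparison of the same kind in a weighted uniform norm. The identities (1) are classical, and our only new step is to use them to dispense with a concentration bound for $\|b\|$.

## 5 Conclusion

The uniform error bound for misspecified OLS needs one tail estimate for each of the Gram matrix, the pointwise score and the noise. The interaction between the Gram matrix and the score needs no further probability, because integrating the pointwise bound already controls it.

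## A General-interest results

We use two standard tail bounds, each valid for every $\tau>0$.

**Bernstein's inequality** [Tropp, 2015, Theorem 6.1.1]. *Let $Z_1,\dots,Z_n$ be i.i.d. centered symmetric $m\times m$ random matrices with $\|Z_1\|\le R$ and $\|\mathbb EZ_1^2\|\le v$. With probability at least $1-2me^{-\tau}$,*

$$\Big\|\frac1n\sum_{t=1}^nZ_t\Big\|\le\sqrt{\frac{2v\tau}{n}}+\frac{2R\tau}{3n}. \tag{4}$$

The cited form is $\mathbb P(\|\sum_tZ_t\|\ge u)\le2m\exp\big(-u^2/(2nv+2Ru/3)\big)$. Taking $u=\sqrt{2nv\tau}+2R\tau/3$ gives (4). The case $m=1$ is the scalar inequality.

**Sub-Gaussian tail.** *Let $\eta_1,\dots,\eta_n$ be independent and $\sigma$-sub-Gaussian, and fix $c\in\mathbb R^n$. With probability at least $1-2e^{-\tau}$,*

$$\Big|\sum_{t=1}^nc_t\eta_t\Big|\le\sigma\|c\|\sqrt{2\tau}. \tag{5}$$

This follows from Markov's inequality and $\mathbb E\exp(\lambda\sum_tc_t\eta_t)\le\exp(\lambda^2\sigma^2\|c\|^2/2)$.

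## B Proofs from Section 3

### B.1 Towards the proof of Theorem 2

*Proof of Lemma 1.* The projection fixes every $g\in\mathcal F$. Hence $\Lambda\ge1$ and $r=(f-g)-\Pi(f-g)$. Take uniform norms and then the infimum over $g$. □

*Proof of Lemma 3.* Square the hypothesis and integrate against $\mu$. By (1), this gives $\|b\|\le a\sqrt d$. Therefore

$$|\psi(x)^\top Mb|\le|\psi(x)^\top b|+\|\psi(x)\|\,\|M-I\|\,\|b\|\le\big(1+\sqrt d\,\|M-I\|\big)a\|\psi(x)\|.\qquad\square$$

### B.2 Proof of Theorem 2

Write $\psi_t=\psi(x_t)$ and

$$G=\frac1n\sum_{t=1}^n\psi_t\psi_t^\top,\qquad b=\frac1n\sum_{t=1}^n\psi_t\,r(x_t).$$

When $G$ is invertible, the OLS fit is unique and equals $\psi^\top G^{-1}\frac1n\sum_t\psi_ty_t$. Substituting $y_t=\Pi f(x_t)+r(x_t)+\eta_t$ and using $\Pi f\in\mathcal F$, we get

$$\hat f(x)-\Pi f(x)=\psi(x)^\top G^{-1}b+\sum_{t=1}^nc_t(x)\eta_t,\qquad c_t(x)=\frac1n\psi(x)^\top G^{-1}\psi_t. \tag{6}$$

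**The Gram matrix.** The matrices $Z_t=\psi_t\psi_t^\top-I$ are centered and satisfy

$$\|Z_t\|\le\kappa^2,\qquad 0\preceq\mathbb EZ_t^2=\mathbb E\big[\|\psi_t\|^2\psi_t\psi_t^\top\big]-I\preceq\kappa^2I .$$

Put $s=\kappa\sqrt{\log(d/\delta)/n}$, so that $s\le1/\sqrt{20}$. Apply (4) with $\tau=2\log(d/\delta)$. Outside an event of probability at most $2\delta^2/d\le2\delta/3$,

$$\|G-I\|\le2s+\tfrac43s^2\le\tfrac73s\le\tfrac59 .$$

Since $G^{-1}-I=G^{-1}(I-G)$ and $d\le|\mathcal X|$, this implies

$$\|G^{-1}\|\le\tfrac94,\qquad\|G^{-1}-I\|\le\min\Big\{6\kappa\sqrt{L/n},\ \tfrac54\Big\}. \tag{7}$$

**The score.** Fix $x$. The scalars $Z_t=\psi(x)^\top\psi_t\,r(x_t)$ are centered because $r$ is orthogonal to $\mathcal F$. They satisfy $|Z_t|\le\kappa B\|\psi(x)\|$ and, by (1), $\mathbb EZ_t^2\le B^2\|\psi(x)\|^2$. Apply (4) with $m=1$ and $\tau=L$, and take a union bound over $x$. Outside an event of probability at most $2\delta$,

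$$|\psi(x)^\top b|\le a\|\psi(x)\|\quad\text{for all }x,\qquad\text{where }a=B\sqrt{\frac{2L}{n}}+\frac{2\kappa BL}{3n}. \tag{8}$$

**The noise.** Condition on inputs for which (7) holds. Then

$$\sum_tc_t(x)^2=\frac{\psi(x)^\top G^{-1}\psi(x)}{n}\le\frac{9\|\psi(x)\|^2}{4n}.$$

Apply (5) with $\tau=2L$ and take a union bound over $x$. Outside an event of conditional probability at most $2\delta^2/|\mathcal X|\le2\delta/(3|\mathcal X|)$,

$$\Big|\sum_tc_t(x)\eta_t\Big|\le3\sigma\|\psi(x)\|\sqrt{L/n}\quad\text{for all }x. \tag{9}$$

**Combining the bounds.** If $|\mathcal X|\ge2$, the failure probabilities sum to at most $2\delta/3+2\delta+\delta/3=3\delta$. If $|\mathcal X|=1$, then $r=0$, so (8) cannot fail and the sum is at most $4\delta/3$.

Suppose now that (7), (8) and (9) hold. Lemma 3 with $M=G^{-1}$ bounds $|\psi(x)^\top G^{-1}b|$ by $\|\psi(x)\|$ times

$$\big(1+\sqrt d\,\|G^{-1}-I\|\big)a\le B\sqrt{\frac{2L}{n}}+\Big(\frac23+6\sqrt{2d}+\frac56\sqrt d\Big)\frac{\kappa BL}{n}\le B\sqrt{\frac{2L}{n}}+\frac{10\sqrt d\,\kappa BL}{n}.$$

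Here the first summand of $a$ was multiplied by the first entry of the minimum in (7), and the second summand by the second entry. Inserting this bound and (9) into (6) proves (2).

Finally, $\|\hat f-f\|_\infty\le B+\|\hat f-\Pi f\|_\infty$. So (3) follows from (2), Lemma 1, $\|\psi(x)\|\le\kappa$ and $2\sqrt2<3$. □
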